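# Schema matching with low-entropy Hilbertian similarities: near-linear time and a conditionally sharp accuracy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to match two schemas, with $n$ and $m$ attributes, up to an error $\varepsilon$ in similarity. The sampling algorithms of Jaroszewicz, Ivantysynova and Scheffer guarantee such a matching, but examine all $nm$ pairs. We consider similarities that can be estimated from samples and are given by squared distances between feature vectors in a Hilbert space. If the feature set has metric entropy $O(\rho^{-\beta})$ at scale $\rho$, we obtain the same guarantee from $(n+m)2^{O(\varepsilon^{-\beta/2})}$ similarity estimates. Under the randomized Orthogonal Vectors Conjecture, no truly subquadratic algorithm improves the exponent $\varepsilon^{-\beta/2}$. This holds for every feature set that has entropy $\Theta(\rho^{-\beta})$, with rational $\beta<2$, and efficiently computable convex approximations. For the weighted similarity used by those authors, with $n=m$, one candidate per attribute and confidence $3/4$, matching takes time $n^{1+o(1)}$ if $\varepsilon\log^3n\to\infty$. Under the conjecture, it is not truly subquadratic if $\varepsilon\log^3n\to0$.

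## 1. Introduction

Schema matching asks which attributes of two databases have the same meaning. When names and documentation are uninformative, the answer must come from the values. Jaroszewicz, Ivantysynova and Scheffer [10] showed that a sample of the values is enough. By their main theorem, the FSM and progressive FSM algorithms find and rank the $k$ best partners of every attribute, up to an error $\varepsilon$ and with probability $1-\delta$.

That theorem makes the cost independent of the number of records. The cost remains quadratic in the number of attributes, because both algorithms estimate the similarity of every pair. Two warehouses with $10^5$ attributes each have $10^{10}$ pairs, however small the sample is.

We obtain the same guarantee without examining all pairs. Our algorithm applies to *Hilbertian* similarities, which are determined by squared distances between feature vectors. All instance-level metrics of [10] are of this kind. The algorithm compares each attribute with a few pivots. Their number is controlled by the metric entropy of the feature set at scale $\sqrt\varepsilon$ (Theorem 1).

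Our second result is a converse. Suppose that the entropy at scale $\rho$ has order $\rho^{-\beta}$ with $\beta<2$, and that the feature set satisfies a convexity and computability condition. Then, under the Orthogonal Vectors Conjecture, every truly subquadratic algorithm pays a factor exponential in the entropy at scale $\sqrt\varepsilon$ (Theorem 2). The proof uses nothing else about the similarity. It builds hard instances inside any such feature set.

We then settle the dependence on $\varepsilon$ for concrete metrics (Theorem 3). The cost per attribute is $2^{\Theta(\varepsilon^{-1/3})}$ for the permuted Euclidean distance and for the weighted sum of [10]. It is $2^{\Theta(\varepsilon^{-1/2})}$ for two metrics on numerical attributes and, by a separate argument, $2^{\Theta(1/\varepsilon)}$ for the Euclidean distance. In each case the upper bound is unconditional and uses an optimal number of records, up to a constant factor. The lower bound on time assumes the conjecture and concerns truly subquadratic algorithms.

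Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the algorithm and the two general theorems. Section 5 treats individual metrics, and Section 6 lists the limitations. The proofs are in the appendices.

## 2. Related work

Rahm and Bernstein [18] survey schema matching. The closest work to ours is [10], from which we take the problem, the use of confidence intervals and the allocation of the error probability to rounds. Recent work on join discovery, such as [7], also compares columns through sketches and samples, but for different scores.

Once distributions are represented by vectors, as in [11], matching becomes a batch of nearest neighbor queries. For $n$ arbitrary Euclidean points and approximation factor $1+\varepsilon$, hashing [9] gives time $n^{2-\Omega(\varepsilon)}$. Algebraic methods give $n^{2-\Omega(\sqrt\varepsilon)}$ for the closest pair [21] and $n^{2-\tilde\Omega(\varepsilon^{1/3})}$ for batches of queries [1]. Rubinstein [19] proved, conditionally, that the exponent must tend to 2 as $\varepsilon\to0$. We reduce from his theorem. It concerns the Hamming cube, and does not say at which accuracy a prescribed feature set becomes hard. Krauthgamer and Lee [14] relate the cost of nearest neighbor search to covering properties of the space, for algorithms that only query distances. Our lower bound has no such restriction.

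Rounding feature vectors to a net of radius $O(\varepsilon)$ costs a factor $2^{O(\varepsilon^{-\beta})}$. For the weighted sum, this is near-linear when $\varepsilon\gg(\log n)^{-3/2}$, whereas we reach $\varepsilon\gg(\log n)^{-3}$. The gain comes from a three-term estimate whose first-order errors cancel. Such square-root gains are familiar from convex approximation [2,6], and Gopalan et al. [8] use a similar three-term combination to reduce variance in communication protocols. Greedy nets are standard, and our algorithm for the Euclidean distance adapts subset enumeration from set similarity joins [5]. The bounds on the number of records are routine applications of [12,15].

The main new tool is an embedding of Hamming instances into a convex set that relies on the entropy of the set and on projections onto it. It draws on the connection between Gaussian projections and local Gaussian widths studied by Chatterjee [4]. It is related in spirit to the link between entropy and finite-dimensional projections found by Milman and Pisier [16]. We know of no earlier lower bound on running time of this generality.

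## 3. Approximately optimal schema matching

The schemas $R$ and $S$ have $n$ and $m$ attributes. Records are drawn independently at random, and each attribute has a distribution with finite but arbitrarily large support. We write $f(p,q)$ for the similarity of attributes $p$ and $q$. Throughout, $1\le k\le\min(n,m)$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. A sequence $(x_i)$ is *$\varepsilon$-correctly ordered* if $x_j\ge x_i-\varepsilon$ whenever $j<i$. The problem of [10] is the following.

**Definition 1. Approximately Optimal Matching.** *An answer consists of a ranking of each schema and, for each attribute $p$, a list of $k$ attributes of the other schema. It is $\varepsilon$-optimal if the following hold, where $q$ and $q'$ range over the schema not containing $p$.*

1. *$f(p,q')\le f(p,q)+\varepsilon$ whenever $q$ is on the list of $p$ and $q'$ is not.*
2. *The values $f(p,q)$ along the list of each $p$ are $\varepsilon$-correctly ordered.*
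3. *The values $\max_q f(p,q)$ along the ranking of each schema are $\varepsilon$-correctly ordered.*

*An algorithm solves the matching problem if its answer is $\varepsilon$-optimal with probability at least $1-\delta$.*

Some assumption on $f$ is needed to avoid examining $\Omega(nm)$ pairs, because an arbitrary table of similarities can hide one large entry anywhere. Let $\mathrm{Pack}(A,\rho)$ be the largest number of points of $A$ with pairwise distances greater than $\rho$.

**Definition 2. Hilbertian Similarity.** *A similarity is Hilbertian if*
$$f(p,q)=2-\|\varphi(p)-\varphi(q)\|^2,$$
*where the feature vector $\varphi(p)$ lies in a Hilbert space and depends only on the distribution of $p$. The feature set $K$ consists of the feature vectors of all distributions. Its entropy is $H(\rho)=\log\mathrm{Pack}(K,\rho)$.*

The next condition is needed only for the lower bound.

**Definition 3. Regular Similarity.** *Let $\beta>0$ be rational. A Hilbertian similarity is regular of order $\beta$ if the following hold for all small $\rho$.*

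1. *$c_1\rho^{-\beta}\le H(\rho)\le c_2\rho^{-\beta}$, for constants $c_1,c_2>0$.*
2. *Every point of $K$ is within $\rho$ of a compact convex set $K_\rho\subseteq K$. This set lies in a subspace of dimension $D=\mathrm{poly}(1/\rho)$, identified isometrically with $\mathbb R^D$.*
3. *Given rational $\rho,\xi>0$ and $x\in\mathbb Q^D$, one can compute a rational point of $K_\rho$ within $\xi$ of the projection of $x$ onto $K_\rho$. One can also list the values and rational probabilities of a distribution with that feature vector. The time is polynomial in $1/\rho$, $1/\xi$ and the input length.*

Time is measured on a word RAM. In upper bounds we suppress the cost of handling a single value, which is polynomial in its length. In our hard instances, values have length polylogarithmic in $n$. The notation $\tilde O$ hides powers of $\log((n+m)/\delta)$.

Our lower bounds on time assume the randomized *Orthogonal Vectors Conjecture* (OVC). It states that for every $\gamma>0$ there is a $c$ such that no bounded-error algorithm decides, in time $O(n^{2-\gamma})$, whether two sets of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$ contain an orthogonal pair, one vector from each set. It follows from the randomized Strong Exponential Time Hypothesis [22].

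## 4. Schema matching algorithm

Like FSM, our algorithm sees the data only through confidence intervals. It also needs them for pairs within one schema. Intervals derived from bounds on individual attributes, such as those of Section 5, cover these pairs at no extra cost.

**Definition 4. Similarity Confidence Interval.** *Intervals computed from samples $R'$ and $S'$ of a fixed size are similarity confidence intervals of level $\delta$ if, with probability at least $1-\delta$, they contain $f(p,q)$ for all unordered pairs $p,q\in R\cup S$ simultaneously.*

The algorithm, pivot FSM, is shown in Table 1. It assigns each attribute $p$ to a nearby pivot $z_p$ of its own schema. It then estimates the similarity of $r\in R$ and $s\in S$ by
$$\tilde f(r,s)=\hat f(r,z_s)+\hat f(z_r,s)-\hat f(z_r,z_s),\tag{1}$$
where $\hat f$ denotes the midpoint of an interval. Apart from sampling error, the error of (1) is at most twice the *product* of the two distances to the pivots. Distances of order $\sqrt\varepsilon$ therefore suffice. Once the two pivots are fixed, (1) is a function of $r$ plus a function of $s$, so its largest values can be found by sorting.

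**Table 1. Pivot FSM**

---

**Input:** $R$, $S$, $k$, $\varepsilon$, $\delta$.

**Let** $\eta=\varepsilon/18$. **Let** $N\ge2$ be a sample size at which every interval of level $\delta/2$ is certain to have width at most $2\eta$. **Let** $T=\lceil\log_2N\rceil$, $\delta_T=\delta/2$, and $\delta_t=\delta/(2t(t+1))$ for $t<T$.

**For** $t=1,\dots,T$:

1. Extend $R'$ and $S'$ to $\min(2^t,N)$ records each. To *evaluate* a pair in this round, compute its interval of level $\delta_t$ and the midpoint $\hat f$. **If** an evaluated interval is wider than $2\eta$, abandon the round at once.
2. Starting with no pivots, scan the attributes. Evaluate the current attribute $p$ against the pivots of its own schema. **If** one of them, $z$, has $\hat f(p,z)\ge2-2\eta$, set $z_p=z$. **Otherwise** make $p$ a pivot and set $z_p=p$.
3. Evaluate every attribute against every pivot of the other schema.
4. **For** each pivot $z$ and each pivot $z'$ of the other schema, form the list $\Lambda(z,z')$ of all $q$ with $z_q=z'$, sorted by decreasing $\hat f(z,q)$.
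5. **For** each attribute $p$, merge the lists $\Lambda(z_p,\cdot)$ by decreasing $\tilde f$-similarity to $p$, and stop after $k$ entries.
6. Rank each schema by the $\tilde f$-values of the first entries. **Return** the rankings and the merged lists.

---

Like progressive FSM, the algorithm may stop before it has drawn $N$ records. Here only the evaluated intervals need to be narrow.

**Theorem 1.** *Let $f$ be Hilbertian, with similarity confidence intervals for which the number $N$ in Table 1 exists. Let*
$$L=\mathrm{Pack}\big(\{\varphi(p):p\in R\cup S\},\sqrt{\varepsilon/18}\big).$$
*With probability at least $1-\delta$, pivot FSM returns an $\varepsilon$-optimal answer, evaluates $O((n+m)L)$ pairs per round, and spends $O((n+m)(L+k)\log(n+m))$ operations in total on Steps 4–6. If $H(\rho)=O(\rho^{-\beta})$, then $L\le2^{O(\varepsilon^{-\beta/2})}$ for all $n$ and $m$.*

For every regular similarity of order below 2, the exponent is conditionally optimal.

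**Theorem 2.** *Assume OVC, and let $f$ be regular of order $\beta<2$. For every $\gamma>0$ there is a $C$ such that no algorithm solves the matching problem with*
$$n=m,\qquad k=1,\qquad\delta=1/4,\qquad\varepsilon=(C\log n)^{-2/\beta}$$
*in time $O(n^{2-\gamma})$. In particular, no algorithm solves it for all $\varepsilon$ in time $2^{o(\varepsilon^{-\beta/2})}n^{2-\gamma}$.*

Appendices A and B prove the two theorems.

## 5. Attribute similarity metrics

We now apply the theorems to the instance-level metrics of [10] and to two metrics for numerical data. We state the properties of the individual metrics as lemmas and collect their consequences in Theorem 3. Appendix C contains the proofs.

The intervals of [10] add up one error term for each value in the domain. The following intervals do not depend on the domain.

**Lemma 1.** *For each metric of this section, let $\hat f$ be its value on the empirical distributions of $N$ records, and let*
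$$e=\sqrt{\frac{1}{2N}\log\frac{12(n+m)}{\delta}}.$$
*Then $[\hat f-16e,\hat f+16e]$ are similarity confidence intervals of level $\delta$. After $O(N\log N)$ operations per attribute, each can be evaluated in $O(N)$ operations.*

### 5.1. Euclidean distance

For the metric $f^E$, the feature vector lists the probabilities of all values. The point masses are at mutual distance $\sqrt2$, so the entropy is infinite when the domain is unbounded. A different algorithm handles this case.

**Lemma 2.** *For $f^E$, the matching problem can be solved with $O(\varepsilon^{-2}\log((n+m)/\delta))$ records in time $\tilde O((n+m)k\,2^{O(1/\varepsilon)})$.*

### 5.2. Permuted Euclidean distance

The metric $f^{\pi E}$ maximizes $f^E$ over all relabelings of the values. As observed in [10], sorting attains the maximum. The feature vector is therefore the sequence of probabilities in nonincreasing order, padded with zeros.

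**Lemma 3.** *The metric $f^{\pi E}$ is regular of order $2/3$.*

### 5.3. Numerical attributes

For values in $[0,1]$, we may take the distribution function or the quantile function as a feature vector in $L_2[0,1]$. This gives the Cramér similarity $f^{Cr}$ and the quadratic Wasserstein similarity $f^W$, respectively.

**Lemma 4.** *The metrics $f^{Cr}$ and $f^W$ are regular of order $1$.*

### 5.4. Weighted sum

The bigram metric $f^{Bg}$ of [10] hashes a random bigram of each value into ten buckets and applies $f^E$. The metric $f^c$ applies the same formula to the mean proportions of four classes of characters. The weighted sum is
$$f^\Sigma=w_{\pi E}f^{\pi E}+w_{Bg}f^{Bg}+w_cf^c.$$
We take the weights to be fixed, nonnegative and of sum one, with $w_{\pi E}>0$. The experiments of [10] use equal weights. This similarity is Hilbertian: concatenate the three feature vectors, scaled by the square roots of the weights.

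**Theorem 3.** *Let $\alpha=1/3$ for $f^{\pi E}$ and $f^\Sigma$, let $\alpha=1/2$ for $f^{Cr}$ and $f^W$, and let $\alpha=1$ for $f^E$. The following hold for each of these metrics.*

1. *Whatever the domain sizes, the matching problem can be solved with $O(\varepsilon^{-2}\log((n+m)/\delta))$ records in time $\tilde O((n+m)k\,2^{O(\varepsilon^{-\alpha})})$.*
2. *Under OVC, for every $\gamma>0$ there is a $C$ such that the problem with $n=m$, $k=1$, $\delta=1/4$ and $\varepsilon=(C\log n)^{-1/\alpha}$ cannot be solved in time $O(n^{2-\gamma})$.*
3. *If $\varepsilon$ is small enough, $\delta\le1/8$ and $\max(n,m)\ge2$, then every algorithm that solves the problem draws $\Omega(\varepsilon^{-2}\log((n+m)/\delta))$ records in expectation on some instance.*

For $n=m$, $k=1$ and $\delta=1/4$, the first two parts locate a threshold. Time $n^{1+o(1)}$ suffices if $\varepsilon(\log n)^{1/\alpha}\to\infty$. Under OVC, no time bound $O(n^{2-\gamma})$ is possible if $\varepsilon(\log n)^{1/\alpha}\to0$.

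## 6. Conclusion

For Hilbertian similarities of small entropy, the guarantee of FSM can be had at a cost nearly linear in the number of attributes. For regular similarities of order below 2, and under OVC, the entropy at scale $\sqrt\varepsilon$ determines the accuracy at which this stops being possible. For the weighted sum of [10], that accuracy has order $(\log n)^{-3}$.

The results have three limitations. (a) Theorem 1 does not cover arbitrary schema-level scores, which FSM allows. (b) Theorem 2 is conditional, and says nothing about orders $\beta\ge2$ or about entropy that grows more slowly than every power. (c) The bounds are asymptotic. We have not optimized constants or run experiments.

## Appendix A. Proof of Theorem 1

The first step is the argument that [10] uses for FSM.

**Lemma 5.** *If $|\tilde f-f|\le\varepsilon/2$ on $R\times S$, then an answer that is $0$-optimal for $\tilde f$ is $\varepsilon$-optimal for $f$.*

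*Proof.* The inequality $\tilde f(r,s)\ge\tilde f(r',s')$ implies $f(r,s)\ge f(r',s')-\varepsilon$. This gives conditions 1 and 2. The maxima of $\tilde f$ and $f$ over the partners of one attribute also differ by at most $\varepsilon/2$, which gives condition 3. □

The sample size of each round is fixed in advance, and $\sum_t\delta_t\le\delta$. With probability at least $1-\delta$, all intervals of all rounds therefore contain the true similarities. Assume that this happens. Then every midpoint that the algorithm uses is within $\eta$ of the true value. Round $T$ cannot be abandoned, so an answer is returned.

*Pivots.* Two pivots of one schema have $\hat f<2-2\eta$, so their feature vectors are at squared distance greater than $\eta$. Each schema thus has at most $L$ pivots at any time, also in an abandoned round. This bounds the number of evaluations. The test in Step 2 also gives $\|\varphi(p)-\varphi(z_p)\|^2\le3\eta$ for every $p$.

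*Accuracy.* Expanding the squares shows that
$$f(r,s)=f(r,z_s)+f(z_r,s)-f(z_r,z_s)+2\langle\varphi(r)-\varphi(z_r),\varphi(s)-\varphi(z_s)\rangle.$$
By the Cauchy–Schwarz inequality, the last term has absolute value at most $6\eta$. Hence $|\tilde f-f|\le3\eta+6\eta=\varepsilon/2$.

*Selection.* Fix $r\in R$. For $s$ in $\Lambda(z_r,z')$, the difference $\tilde f(r,s)-\hat f(z_r,s)$ does not depend on $s$. Each of these lists is therefore sorted by $\tilde f(r,\cdot)$, and together they partition $S$. Merging them yields the $k$ best partners of $r$ under $\tilde f$, in order. The same holds with the schemas exchanged. The answer is thus $0$-optimal for $\tilde f$, and Lemma 5 applies.

*Cost.* Steps 4–6 are executed once. The lists have total length at most $(n+m)L$, and a merge with a heap takes $O((L+k)\log(n+m))$ operations. Finally, $\log L\le H(\sqrt{\varepsilon/18})$. □

## Appendix B. Proof of Theorem 2

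### The source of hardness

Write $d_H$ for the Hamming distance. Rubinstein [19, Theorem 4.1] proved the following under OVC. For every $\gamma>0$ there are $c_0,\eta_0>0$ such that, given two sets of $n$ binary strings of length at most $c_0\log n$, a $(1+\eta_0)$-approximate closest pair across the sets cannot be found in time $O(n^{2-\gamma})$. His reduction is deterministic, so the randomized conjecture excludes bounded-error algorithms. We need an additive version.

**Lemma 6.** *Assume OVC. For every $\gamma\in(0,1/2)$ there are $c_0,\theta>0$ with the following property. Given two sets of $n$ strings of length $\ell=\lceil c_0\log n\rceil$, no algorithm finds, in time $O(n^{2-\gamma})$ and with probability $2/3$, a pair across the sets whose distance is within $\theta\ell$ of the minimum.*

*Proof.* Pad the strings in Rubinstein's theorem to length $\ell$. Choose $\theta_0>0$ so that a Hamming ball of radius $\theta_0\ell$ has $O(\sqrt n)$ points. By searching these balls we find, in time $\tilde O(n^{3/2})$, an exact closest pair whenever its distance is at most $\theta_0\ell$. Otherwise, an additive error $\theta\ell$ with $\theta=\eta_0\theta_0$ gives a $(1+\eta_0)$-approximation. □

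### Embedding strings into the feature set

**Lemma 7.** *Let $f$ be regular of order $\beta<2$, and let $\theta>0$. There is a $c>0$ such that the following holds for all small rational $\rho$. Given a set $X\subseteq\{0,1\}^\ell$ with $|X|\le\exp(c\rho^{-\beta})$, one can compute, in time $|X|\,\mathrm{poly}(\ell,1/\rho)$, distributions with feature vectors $y_x$, $x\in X$. With probability at least $0.9$, they satisfy*
$$d_H(u,u')\ge d_H(x,x')+\theta\ell\quad\Longrightarrow\quad\|y_u-y_{u'}\|^2\ge\|y_x-y_{x'}\|^2+c\rho^2\tag{2}$$
*for all $x,x',u,u'\in X$.*

We will map the strings to correlated Gaussian vectors around a suitable center and project these onto $K_\rho$. The lower bound on the entropy prevents the projection from collapsing the points. The upper bound, with $\beta<2$, prevents it from destroying their correlations.

We use three standard facts about a standard Gaussian vector $g\in\mathbb R^D$. See [3] for the first two and [17, Chapter 11] for the third.

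**(G1)** (Sudakov, Dudley.) There are absolute constants $c',C'>0$ such that, for compact $A$ and $\tau>0$,
$$c'\tau\sqrt{\log\mathrm{Pack}(A,\tau)}\le\mathbb E\max_{y\in A}\langle g,y\rangle\le C'\int_0^{\operatorname{diam}A}\sqrt{\log\mathrm{Pack}(A,x)}\,dx.$$

**(G2)** If $F$ is $\kappa$-Lipschitz, then $\operatorname{Var}F(g)\le\kappa^2$ and $\Pr[|F(g)-\mathbb EF(g)|>\lambda]\le2\exp(-\lambda^2/(2\kappa^2))$.

**(G3)** Let $v:\mathbb R^D\to\mathbb R^D$ be square integrable, and let $b_j\ge0$ be the squared norm of its Hermite component of degree $j$. Then $\sum_{j\ge1}b_j=\mathbb E\|v-\mathbb Ev\|^2$. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then
$$\psi(t):=\mathbb E\|v(g)-v(g')\|^2=2\sum_{j\ge1}b_j(1-t^j).$$

*Proof of Lemma 7.* The set $K$ is bounded; let $\Delta$ be its diameter. After enlarging $c_2$, we have $H(x)\le c_2x^{-\beta}$ for all $x>0$. Let $\Pi$ be the projection onto $K_\rho\subset\mathbb R^D$. Like every projection onto a closed convex set, it satisfies
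$$\|\Pi x-\Pi x'\|^2\le\langle x-x',\Pi x-\Pi x'\rangle,\tag{3}$$
and in particular it is 1-Lipschitz. All constants in Steps 1–4 depend only on $f$.

*Step 1: a bound on correlation.* Fix $y\in K_\rho$ and $0<\tau\le1$, and let
$$W(g)=\max\{\langle g,y'-y\rangle:y'\in K_\rho,\ \|y'-y\|\le\tau\}\ge0.$$
Since $\beta<2$, the integral in (G1) converges and gives $\mathbb EW=O(\tau^{1-\beta/2})$. By (G2), $\operatorname{Var}W\le\tau^2$. Hence $(\mathbb EW^2)^{1/2}\le C_1\tau^{1-\beta/2}$.

By convexity, $\langle g,y'-y\rangle\le\max(1,\|y'-y\|/\tau)\,W(g)$ for every $y'\in K_\rho$. As $\mathbb E\langle g,y\rangle=0$, the Cauchy–Schwarz inequality gives, for every measurable $v:\mathbb R^D\to K_\rho$,
$$\mathbb E\langle g,v(g)\rangle\le C_1\tau^{1-\beta/2}\Big(1+\frac{\mathbb E\|v(g)-y\|^2}{\tau^2}\Big)^{1/2}.\tag{4}$$

*Step 2: a good center exists.* Take a largest $3\rho$-separated subset of $K$ and move each point by at most $\rho$ into $K_\rho$. This gives at least $\exp(c_1(3\rho)^{-\beta})$ points at mutual distances greater than $\rho$. Choose $A\ge2$ with $c_2A^{-\beta}\le c_13^{-\beta}/2$. The set $K_\rho$ is covered by at most $\exp(c_2(A\rho)^{-\beta})$ balls of radius $A\rho$ with centers in $K_\rho$. One of them, with center $z^\circ$, contains at least $\exp(c_1(3\rho)^{-\beta}/2)$ of the separated points. By (G1),
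$$\mathbb E\max\{\langle g,y-z^\circ\rangle:y\in K_\rho,\ \|y-z^\circ\|\le A\rho\}\ge c_3\rho^{1-\beta/2}.$$

Fix a rational $B\ge A^2/c_3$ and put $\sigma=B\rho^{1+\beta/2}$. Define
$$\Phi(z)=\mathbb E\max_{y\in K_\rho}\Big[\sigma\langle g,y-z\rangle-\tfrac12\|y-z\|^2\Big]=\tfrac12\sigma^2D-\tfrac12\,\mathbb E\operatorname{dist}(z+\sigma g,K_\rho)^2.$$
The inner maximum is attained at $y=\Pi(z+\sigma g)$. The preceding estimate gives $\Phi(z^\circ)\ge A^2\rho^2-A^2\rho^2/2\ge2\rho^2$.

*Step 3: finding a good center.* The function $\frac12\operatorname{dist}(x,K_\rho)^2$ is convex, with gradient $x-\Pi x$. Thus $\Phi$ is concave, with $\nabla\Phi(z)=\mathbb E\,\Pi(z+\sigma g)-z$. We apply stochastic gradient ascent. Start at any computed point $z_0\in K_\rho$ and set
$$z_{j+1}=z_j+h(v_j-z_j).$$
Here $1/h$ is a positive integer, the $g_j$ are independent standard Gaussian vectors, and $v_j\in K_\rho$ is within $\xi$ of $\Pi(z_j+\sigma g_j)$. All iterates lie in $K_\rho$.

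Let $z^*$ maximize $\Phi$ on $K_\rho$. Then
$$\|z_{j+1}-z^*\|^2\le\|z_j-z^*\|^2-2h\langle v_j-z_j,z^*-z_j\rangle+h^2\Delta^2.$$
By concavity, the conditional expectation of the inner product given $z_j$ is at least $\Phi(z^*)-\Phi(z_j)-\xi\Delta$. Sum over $0\le j<h^{-2}$ and let $z$ be a uniformly random one of these iterates. We obtain
$$\mathbb E[\Phi(z^*)-\Phi(z)]\le h\Delta^2+\xi\Delta.$$
Choose $h$ and $\xi$ of order $\rho^2$ so that the right side is at most $\rho^2/100$. By Markov's inequality, $\Phi(z)\ge\rho^2$ with probability at least $0.99$. Fix such a $z$.

*Step 4: expected distance decreases with correlation.* Put
$$v(g)=\Pi(z+\sigma g),\qquad Q=\sigma\,\mathbb E\langle g,v(g)\rangle,\qquad V=\mathbb E\|v-\mathbb Ev\|^2.$$
Since $\Phi(z)=Q-\frac12\mathbb E\|v-z\|^2$, we have $Q\ge\rho^2$. Since $\Pi z=z$, inequality (3) gives $\mathbb E\|v-z\|^2\le Q$. Now (4), with $y=z$ and $\tau=\rho$, yields $Q\le BC_1\rho^2(1+Q/\rho^2)^{1/2}$. Hence, with $C_2=2B^2C_1^2$,
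$$\rho^2\le Q\le C_2\rho^2.\tag{5}$$

Choose $a\in(0,1]$ with $BC_1a^{1-\beta/2}\le1/2$. Apply (4) again, with $y=\mathbb Ev\in K_\rho$ and $\tau=a\rho$. This gives $\rho^2\le Q\le\frac12\rho^2(1+V/(a\rho)^2)^{1/2}$, and so
$$V\ge3a^2\rho^2.\tag{6}$$

Let $b_j$ and $\psi$ be as in (G3). By (3) and $\mathbb E[g'\mid g]=tg$,
$$\psi(t)\le\sigma\,\mathbb E\langle g-g',v(g)-v(g')\rangle=2(1-t)Q.\tag{7}$$
Divide by $2(1-t)$ and let $t\uparrow1$. Monotone convergence gives $\sum_jjb_j\le Q$.

For $1/2\le t'<t\le1$ and $j\ge1$ we have $t^j-t'^j\ge(t-t')2^{-j}$. Jensen's inequality with the weights $b_j/V$ therefore gives
$$\psi(t')-\psi(t)\ge2(t-t')\sum_{j\ge1}b_j2^{-j}\ge2(t-t')\,V\,2^{-Q/V}.$$
By (5) and (6), $Q/V\le C_2/(3a^2)$. By (5) and (7), $\psi\le C_2\rho^2$ on $[1/2,1]$. Dividing by $\sqrt{\psi(t')}+\sqrt{\psi(t)}$ and using (6), we find a constant $c_4>0$ such that
$$\sqrt{\psi(t')}-\sqrt{\psi(t)}\ge c_4(t-t')\rho\qquad(1/2\le t'<t\le1).\tag{8}$$

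*Step 5: the embedding.* Associate with $x\in\{0,1\}^\ell$ the unit vector
$$\bar x=\Big(\frac{\sqrt3}2,\frac{(-1)^{x_1}}{2\sqrt\ell},\dots,\frac{(-1)^{x_\ell}}{2\sqrt\ell}\Big).$$
Then $\langle\bar x,\bar x'\rangle=1-d_H(x,x')/(2\ell)\in[1/2,1]$. Draw a $D\times(\ell+1)$ matrix $G$ of independent standard Gaussians. Compute a point $y_x\in K_\rho$ within $\xi$ of $v(G\bar x)$, together with its distribution.

Fix $x,x'$ and let $t=\langle\bar x,\bar x'\rangle$. The vectors $G\bar x$ and $G\bar x'$ are standard Gaussian with cross-covariance $tI$. The function $F(G)=\|v(G\bar x)-v(G\bar x')\|$ is $2\sigma$-Lipschitz in the Frobenius norm, and $\mathbb EF^2=\psi(t)$. By the variance bound in (G2), $|\mathbb EF-\sqrt{\psi(t)}|\le2\sigma$.

Let $\lambda=c_4\theta\rho/20$. For small $\rho$, both $2\sigma$ and $2\xi$ are at most $\lambda$. The tail bound in (G2) gives
$$\Pr\Big[\big|\,\|y_x-y_{x'}\|-\sqrt{\psi(t)}\,\big|>3\lambda\Big]\le2\exp\Big(-\frac{\lambda^2}{8\sigma^2}\Big)=2\exp(-c_5\theta^2\rho^{-\beta}),$$
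where $c_5=c_4^2/(3200B^2)$. If $c\le c_5\theta^2/4$ and $\rho$ is small, then with probability at least $0.99$ no pair from $X$ has such a deviation.

In that case, suppose that two Hamming distances differ by at least $\theta\ell$. The corresponding values of $t$ differ by at least $\theta/2$. By (8), the values of $\sqrt\psi$ differ by at least $10\lambda$, in the same direction as the Hamming distances. The embedded distances thus differ by at least $4\lambda$, and their squares by at least $16\lambda^2$. This is (2), provided that also $c\le(c_4\theta/5)^2$.

Finite precision is sufficient throughout. Since $\Pi$ is 1-Lipschitz, we may compute each of its arguments to within $\xi/2$ and call the procedure of Definition 3 with accuracy $\xi/2$. The Gaussians can be generated to the required precision in polynomial time, with total failure probability at most $0.01$. The three failure probabilities add up to less than $0.1$. □

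### The reduction

We may assume $\gamma<1/2$. Take $c_0$ and $\theta$ from Lemma 6, applied with $\gamma/2$, and take $c$ from Lemma 7. Given two sets of $n$ strings, choose $\rho=\Theta((\log n)^{-1/\beta})$ such that $1/\rho$ is an integer and $2n\le\exp(c\rho^{-\beta})$. Choose the constant $C$ so large that $\varepsilon=(C\log n)^{-2/\beta}<c\rho^2$.

Lemma 7 turns the strings into distributions in time $\tilde O(n)$. Let these be the distributions of independent attributes, with the first set forming $R$ and the second forming $S$. Run the supposed matching algorithm. Each value that it reads is generated on demand, in polylogarithmic time.

Suppose that (2) holds and that the answer is $\varepsilon$-optimal. The squared distance from each $r$ to its returned partner then exceeds the minimum by less than $c\rho^2$. By (2), the Hamming distance from $r$ to this partner exceeds the minimum for $r$ by less than $\theta\ell$. The best of these $n$ pairs solves the problem of Lemma 6.

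The success probability is at least $0.9\cdot0.75>2/3$, and the time is $\tilde O(n^{2-\gamma})=O(n^{2-\gamma/2})$. This contradicts Lemma 6. The last claim of the theorem follows by applying the first with $\gamma/2$, because $2^{o(\varepsilon^{-\beta/2})}=n^{o(1)}$ at the stated accuracy. □

## Appendix C. Proofs for the similarity metrics

**Proof of Lemma 1.** Order the values of each attribute, using the natural order for numerical attributes. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], an empirical distribution function deviates from the true one by more than $e$ with probability at most $2\exp(-2Ne^2)$. Apply this to the values and to the hashed bigrams. Hoeffding's inequality gives the same bound for each of the four character proportions. These are at most six events per attribute, so with probability at least $1-\delta$ none occurs.

Every probability and proportion is then estimated to within $2e$. This remains true after sorting, which does not increase distances in the maximum norm. For $f^E$, $f^{\pi E}$, $f^{Bg}$ and $f^c$, let $u$ be the difference of two feature vectors and $\hat u$ its estimate. Then
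$$\big|\|u\|^2-\|\hat u\|^2\big|\le\|u-\hat u\|_\infty\|u+\hat u\|_1\le4e\cdot4.\tag{9}$$
The bound passes to the weighted average $f^\Sigma$.

For $f^{Cr}$ and $f^W$, the $L_1$ distance between two quantile functions equals that between their distribution functions. In both cases the error is at most $\|u-\hat u\|_1\|u+\hat u\|_\infty\le2e\cdot2$.

Once the sampled values and their frequencies are sorted, each $\hat f$ is computed by one scan. □

**Proof of Lemma 2.** Take enough records that $16e\le\varepsilon/4$, and let $M=\lceil32/\varepsilon\rceil$. For each attribute $p$, multiply the empirical probabilities by $M$ and round down. This gives a nonnegative integer vector $a_p$ with sum at most $M$. Put $\tilde f(r,s)=2-\|a_r-a_s\|^2/M^2$. As in (9), with probability at least $1-\delta$,
$$|\tilde f-f|\le8(2e+1/M)\le\varepsilon/2.$$
By Lemma 5, it suffices to find the $k$ best partners under $\tilde f$ exactly.

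For each $s\in S$ and each subset of the support of $a_s$, form a key by setting the entries of $a_s$ outside the subset to zero. File $s$ under each of these at most $2^M$ keys. Sort each resulting list by increasing $\|a_s\|$. The list of the zero key contains all of $S$.

For $r\in R$, enumerate the nonnegative integer vectors that have sum at most $M$ and are supported within the support of $a_r$. There are at most $\binom{2M}M\le4^M$ of them. Collect the first $k$ attributes filed under each, and return the best $k$ distinct attributes collected, in order.

Suppose that $s$ is not collected. Let $b$ be the restriction of $a_s$ to the support of $a_r$. This key is enumerated and $s$ is filed under it, so $k$ collected attributes $s'$ precede $s$ in its list. Each has $\|a_{s'}\|\le\|a_s\|$ and
$$\langle a_r,a_{s'}\rangle\ge\langle a_r,b\rangle=\langle a_r,a_s\rangle.$$
Hence $\tilde f(r,s')\ge\tilde f(r,s)$, and the returned list is optimal.

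Repeat with the schemas exchanged, and rank each schema by the first entries of the lists. Storing the keys in a search tree gives the stated time. □

The next two proofs use three known facts.

- For any probability measure on the line, the monotone functions into $[0,1]$ can be covered by $\exp(O(1/\tau))$ balls of radius $\tau$ in $L_2$, with an absolute constant [20, Theorem 2.7.5].
- The cube $\{0,1\}^d$ contains at least $\exp(d/8)$ strings at mutual distance at least $d/4$. This is the Gilbert–Varshamov bound.
- The projection of a rational point onto a polytope given by rational inequalities is rational and can be computed in polynomial time [13].

**Proof of Lemma 3.** Here $K$ is the set of finitely supported nonincreasing probability vectors $(p_i)$. They satisfy $p_i\le1/i$.

*Upper bound on the entropy.* Let $\rho\le1$ and $d=\lceil\rho^{-2/3}\rceil$. Round the first $d$ entries down to multiples of $d^{-2}$. The squared error is at most $d^{-3}\le\rho^2$. The rounded vectors correspond to partitions of integers up to $d^2$. An integer $j$ has at most $\exp(\pi\sqrt{2j/3})$ partitions, so there are $\exp(O(d))$ such vectors.

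For $j\ge0$, consider the block of indices $d2^j<i\le d2^{j+1}$. On it, $i\mapsto d2^jp_i$ is a monotone function into $[0,1]$. Cover these functions with radius $\tau_j=\rho\sqrt d\,2^{j/4}$ under the uniform measure on the block. When $\tau_j\ge1$, use only the zero function. The block contributes a squared Euclidean error of at most $\tau_j^2/(d2^j)=\rho^22^{-j/2}$.

The product of all these covers has radius at most $3\rho$. The logarithm of its size is
$$O\Big(d+\sum_{j\ge0}1/\tau_j\Big)=O(\rho^{-2/3}).$$
Hence $H(6\rho)=O(\rho^{-2/3})$.

*Lower bound on the entropy.* For $x\in\{0,1\}^d$ and $1\le i\le d$, put
$$p^x_{2i-1}=\frac{2(d-i)+1+x_i}{2d^2},\qquad p^x_{2i}=\frac{2(d-i)+1-x_i}{2d^2}.$$
These are nonincreasing probability vectors, and $\|p^x-p^{x'}\|^2=d_H(x,x')/(2d^4)$. The Gilbert–Varshamov bound gives $\exp(d/8)$ of them at mutual squared distance at least $1/(8d^3)$. Hence $H(\rho)=\Omega(\rho^{-2/3})$.

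*Convex approximation.* Let $D=\lceil2/\rho^2\rceil$, and let $K_\rho$ be the polytope of vectors in $K$ supported on the first $D$ coordinates. Given a vector in $K$, spread its mass beyond coordinate $D$ evenly over the first $D$ coordinates. The result lies in $K_\rho$, at squared distance at most $1/D+\sum_{i>D}p_i^2\le2/D\le\rho^2$. Each point of $K_\rho$ is itself a distribution, so condition 3 of Definition 3 holds as well. □

**Proof of Lemma 4.** For both metrics, $K$ is the set of nondecreasing step functions from $[0,1]$ to $[0,1]$, up to null sets. The covering bound for monotone functions gives $H(\rho)=O(1/\rho)$.

For $x\in\{0,1\}^d$, take the function equal to $(i-1+x_i)/d$ on the $i$-th of $d$ equal intervals. Two such functions have squared distance $d_H(x,x')/d^3$. The Gilbert–Varshamov bound gives $H(\rho)=\Omega(1/\rho)$.

Let $D=\lceil1/\rho\rceil^2$, and let $K_\rho$ consist of the functions in $K$ that are constant on each of $D$ equal intervals. The oscillations of a function in $K$ over these intervals sum to at most one, so it is within $D^{-1/2}\le\rho$ of $K_\rho$. In the basis of normalized indicator functions, $K_\rho$ is a rational polytope. The distribution belonging to a point can be read off from its step heights. □

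**Proof of Theorem 3.** *Part 1.* For $f^E$, this is Lemma 2. For $f^{\pi E}$, $f^{Cr}$ and $f^W$, combine Theorem 1 with Lemmas 1, 3 and 4. Lemma 1 allows $N=O(\varepsilon^{-2}\log((n+m)/\delta))$, and powers of $1/\varepsilon$ are absorbed in $2^{O(\varepsilon^{-\alpha})}$. Aborting a run that exceeds the time bound does not affect the event of Theorem 1.

The feature vector of $f^\Sigma$ appends 14 bounded coordinates to a scaled feature vector of $f^{\pi E}$. Its entropy is therefore $O(\rho^{-2/3}+\log(1/\rho))=O(\rho^{-2/3})$, and the same argument applies.

*Part 2.* For $f^{\pi E}$, $f^{Cr}$ and $f^W$, apply Theorem 2 with Lemmas 3 and 4.

For $f^\Sigma$, start from a hard instance for $f^{\pi E}$. Its values are $1,\dots,D$, with $D$ polylogarithmic in $n$. Rename value $i$ as the string $\mathtt a^i\,\mathtt b\,\mathtt a^{D+1-i}$. These strings all have the same multiset of bigrams and the same character proportions. Hence $2-f^\Sigma=w_{\pi E}(2-f^{\pi E})$, and only the constant $C$ changes.

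For $f^E$, map $x\in\{0,1\}^\ell$ to the uniform distribution on the values $(i,x_i)$, $1\le i\le\ell$. Squared distances equal $2d_H/\ell^2$. A matching with $\varepsilon<2\theta/\ell$ therefore solves the problem of Lemma 6, as in the reduction of Appendix B.

*Part 3.* By symmetry, assume $n\ge m$, so that $n\ge2$. Use two values, 0 and 1, renamed as above for $f^\Sigma$. Let all attributes of $S$ be constantly 0. If an attribute of $R$ equals 1 with probability $\mu\le1/4$, its similarity to each of them is $2-\mu$ for $f^W$. For the other metrics it is $2-w\mu^2$, with a constant $w>0$. Thus there is a constant $\kappa$ such that, for small $\varepsilon$, lowering $\mu$ from $1/4$ to $1/4-\kappa\varepsilon\ge1/8$ raises the similarity by more than $\varepsilon$.

In instance $i$, let the attributes of $R$ be independent, with $\mu=1/4-\kappa\varepsilon$ for $r_i$ and $\mu=1/4$ for all others. Condition 3 of Definition 1 forces $r_i$ to be ranked first with probability at least $1-\delta$. In instance 1, some $r_i$ with $i\ne1$ is therefore ranked first with probability at most $\delta/(n-1)$.

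Instances $i$ and 1 differ in two attributes, so the Kullback–Leibler divergence of one record is $O(\varepsilon^2)$. By [12, Lemma 1], this divergence times the expected number of records in instance $i$ is at least the binary divergence between the probabilities of any output event in the two instances. For the event that $r_i$ is ranked first, the binary divergence is at least
$$(1-\delta)\log\frac{n-1}\delta-\log2\ \ge\ \frac12\log\frac{n-1}\delta,$$
since $\delta\le1/8$. The right side is $\Omega(\log((n+m)/\delta))$. □

## References

[1] J. Alman, T.M. Chan and R. Williams, Polynomial representations of threshold functions and algorithmic applications. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2016.

[2] S. Arya, G.D. da Fonseca and D.M. Mount, Optimal approximate polytope membership. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2017.

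[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[4] S. Chatterjee, A new perspective on least squares under convex constraint, *Annals of Statistics* **42**(6) (2014), 2340–2381.

[5] D. Deng, Y. Tao and G. Li, Overlap set similarity joins with theoretical guarantees. In *Proceedings of the ACM SIGMOD Conference*, 2018.

[6] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10** (1974), 227–236.

[7] G. Fan, E. Wu, M. Daliri and J. Freire, MosaicJoin: compact semantic sketches for value-level join discovery, arXiv:2607.21781, 2026.

[8] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson, The communication complexity of distributed estimation, arXiv:2511.21015, 2025.

[9] P. Indyk and R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings of the ACM Symposium on Theory of Computing*, 1998.

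[10] S. Jaroszewicz, L. Ivantysynova and T. Scheffer, Schema matching on streams with accuracy guarantees, *Intelligent Data Analysis* **12** (2008), 253–270.

[11] S. Joshi, R.V. Kommaraju, J.M. Phillips and S. Venkatasubramanian, Comparing distributions and shapes using the kernel distance, arXiv:1001.0591, 2010.

[12] E. Kaufmann, O. Cappé and A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, *Journal of Machine Learning Research* **17** (2016), 1–42.

[13] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics* **20**(5) (1980), 223–228.

[14] R. Krauthgamer and J.R. Lee, The black-box complexity of nearest-neighbor search, *Theoretical Computer Science* **348** (2005), 262–276.

[15] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* **18**(3) (1990), 1269–1283.

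[16] V.D. Milman and G. Pisier, Gaussian processes and mixed volumes, *Annals of Probability* **15**(1) (1987), 292–304.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] E. Rahm and P. Bernstein, A survey of approaches to automatic schema matching, *VLDB Journal* **10** (2001), 334–350.

[19] A. Rubinstein, Hardness of approximate nearest neighbor search. In *Proceedings of the ACM Symposium on Theory of Computing*, 2018; arXiv:1803.00904.

[20] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *Journal of the ACM* **62**(2) (2015), Article 13.

[22] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science* **348** (2005), 357–365.
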